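# When Is a First-order Heuristic Optimal for Approximate Bi-level Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate bi-level optimization (ABLO) minimizes a loss measured after an inner solver has run. Its theory mostly concerns stationary points. By that standard the *first-order method* (FOM), which ignores the solver's Jacobian, is defective. We study the objective value instead.

We prove a dichotomy for all fixed-step and proximal inner solvers whose inputs are affine in the outer variable, under arbitrary curvature bounds on the losses. One explicit semidefinite program decides the status of a proposed global guarantee. Either a single Hessian-free estimator achieves it with polynomially many calls, independently of dimension, or it is NP-hard and needs exponentially many queries. Deleting one family of constraints characterizes what one-pass, constant-memory heuristics can certify.

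We solve both programs for $r$ gradient steps of size $\alpha$ on a nonconvex $L$-smooth loss with a squared-distance outer loss. FOM has the best approximation ratio of any efficient algorithm exactly when $(2r-1)\arcsin(\alpha L)\le\pi/2$. Debiasing it worsens the ratio by exactly as much as doubling $r$.

## 1 Introduction

In bi-level optimization (BLO), an outer loss is evaluated at the solution of an inner problem. In approximate BLO (ABLO), this solution is replaced by the output of $r$ solver steps, as in meta-learning (Finn et al., 2017). The exact ABLO gradient needs a backward pass through the solver. The first-order method (FOM) skips that pass and runs in constant memory.

Likhosherstov et al. (2021) showed that FOM can stay far from stationarity, and removed its bias with occasional exact corrections (UFOM). The complexity of reaching stationarity in BLO has since been studied closely (e.g., Pan and Yang, 2026). The objective is nonconvex, however, so two basic questions remain. How low a value can an efficient algorithm guarantee? Does the bias of FOM cost anything in that respect? Existing global results rely on special structure or on a particular surrogate (Appendix A).

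We answer both questions when the outer variable enters through affine maps and a convex regularizer.

1. We construct a Hessian-free estimator, the *Lifted First-Order Method* (LFOM), which **achieves every guarantee in our framework that any efficient algorithm can achieve**. A semidefinite program identifies these guarantees, and all others are NP-hard (Th. 1).

2. A smaller program characterizes the estimators that only look at the forward pass. Fixed linear combinations suffice among them. For translation-invariant problems without strong convexity, **they match all efficient algorithms** (Th. 2).

3. For gradient descent on a nonconvex inner loss and a strongly convex outer loss, we find **the optimal approximation ratio in closed form** (Th. 3). The same formula settles exact BLO with a strongly convex, linearly coupled inner problem.

4. For a squared-distance outer loss, **FOM attains this ratio up to a sharp horizon**. Exact and unbiased gradients have strictly worse local minima (Th. 3).

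Proofs are in Appendix B.

## 2 Preliminaries

### 2.1 Approximate Bi-level Optimization

Norms are Euclidean or Frobenius unless marked otherwise. For real $\mu<L$, let $\mathcal F_{\mu,L}$ consist of the differentiable $f:\mathbb R^p\to\mathbb R$, in any dimension, for which $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. Negative $\mu$ is allowed.

The basic inner solver is gradient descent (GD):
$$\phi_0=x,\qquad \phi_j=\phi_{j-1}-\alpha\nabla f(\phi_{j-1}),\quad 1\le j\le r.\tag{1}$$

More generally, a *scheme* has $\ell$ input vectors, $m$ losses with prescribed classes $\mathcal F_{\mu_k,L_k}$, and $n$ calls. Put $N=\ell+n$. Call $a$ is specified by a loss index $k(a)$ and a vector $c_a\in\mathbb R^N$. Given losses $f=(f_1,\dots,f_m)$ in these classes and an input $x\in\mathbb R^{p\times\ell}$, the *rollout* is the pair $(Z,v)$ defined by
$$Z=[x,g_1,\dots,g_n],\quad \phi_a=Zc_a,\quad g_a=\nabla f_{k(a)}(\phi_a),\quad v_a=f_{k(a)}(\phi_a).\tag{2}$$

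Schemes include GD with any fixed schedule, momentum methods, minibatch losses, and separate training and validation losses. Since $\phi_a$ may depend on $g_a$, they also include proximal steps and exact strongly convex inner problems. An input can be an initialization, a regularization center, or a linear term in a loss.

A *score* is a fixed linear function of $(Z^\top Z,v)$. Losses, squared distances and squared gradient norms along the rollout are scores. We write $A(f,x)$ for the score serving as the outer loss.

A *problem* consists of a differentiable convex regularizer $R:\mathbb R^s\to\mathbb R$ and a distribution on finitely many tasks. Task $\mathcal T$ has losses $f_{\mathcal T}$ and an affine input map $V(\cdot,\mathcal T)$. The objective is
$$\mathcal M(\theta)=R(\theta)+\mathbb E_{\mathcal T}\,A(f_{\mathcal T},V(\theta,\mathcal T)).\tag{3}$$

### 2.2 Global Guarantees

Fix a second score $B$, the *benchmark*. Define $\mathcal B$ by replacing $A$ with $B$ in (3). Given a radius $\Lambda$, the goal is to find $\hat\theta$ with
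$$\mathcal M(\hat\theta)\le\min_{\|u\|\le\Lambda}\mathcal B(u)+\epsilon.\tag{4}$$
The choice $B=\rho A$ expresses an *approximation ratio* $\rho$. Other choices compare with a shorter inner loop or a different solver, or allow errors proportional to squared gradients.

### 2.3 Biased Gradients as Certificates

Suppose that an estimator, run at an input $x^0$, returns $G$ such that
$$A(f,x^0)+\langle G,x-x^0\rangle\le B(f,x)+\epsilon'.\tag{5}$$
If this holds for all $f,x^0,x$ with $\epsilon'=0$, the estimator *certifies* $B$.

Outer SGD starts at $0$, samples a task, steps against
$$\mathcal G=\nabla R(\theta)+(\partial V/\partial\theta)^\top G,$$
and projects onto $\{\|\theta\|\le\Lambda\}$. For FOM, $G$ is the gradient of the outer loss at $\phi_r$.

**Proposition 1.** *Suppose that $\|\mathcal G\|\le\Gamma$ and that (5) holds for $x^0=V(\theta,\mathcal T)$ and $x=V(u,\mathcal T)$ whenever $\|\theta\|,\|u\|\le\Lambda$. With step size $\Lambda/(\Gamma\sqrt\tau)$, a uniformly random one of the first $\tau$ iterates satisfies (4) in expectation, with $\epsilon=\epsilon'+\Lambda\Gamma/\sqrt\tau$.*

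*Proof.* By (5) and convexity of $R$, we have $\mathcal M(\theta)-\mathcal B(u)\le\epsilon'+\langle\mathbb E\mathcal G,\theta-u\rangle$. Now apply the standard bound for projected steps $z_{i+1}=\Pi(z_i-\gamma w_i)$ and any feasible $z$ (Zinkevich, 2003):
$$\sum_i\langle w_i,z_i-z\rangle\le\frac{\|z_1-z\|^2}{2\gamma}+\frac\gamma2\sum_i\|w_i\|^2.\qquad\square\tag{6}$$

Averaging $\mathcal G$ over all tasks and keeping the best iterate makes the guarantee deterministic.

## 3 Lifted First-Order Method (LFOM)

Given a class $\mathcal F_{\mu,L}$ and a triple $(\phi,g,v)$ of point, gradient and value, define
$$d=g-\mu\phi,\quad y=\phi-\frac d{L-\mu},\quad P=v-\frac\mu2\|\phi\|^2-\frac{\|d\|^2}{2(L-\mu)},\quad Q=\langle d,y\rangle-P.\tag{7}$$
Triples come from a common function in the class exactly when $\langle d_a,y_b\rangle\le Q_a+P_b$ for all pairs (Lemma 1). For the calls of a scheme, $d_a$ and $y_a$ are linear in $Z$, while $P_a$, $Q_a$ and $S_{ab}=\langle d_a,y_b\rangle$ are scores.

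A *lifted point* is $X=(Z,\Sigma,v)$ with $\Sigma\succeq Z^\top Z$. It stands for the first and second moments of a random rollout. At a lifted point, we read the vectors $x,d_a,y_a$ from $Z$, and **evaluate every score with $\Sigma$ in place of $Z^\top Z$**. All these quantities are then linear in $X$. The point is *exact* if $\Sigma=Z^\top Z$. We regard rollouts as exact points.

Let $X^0$ be exact, and mark its quantities with a superscript $0$. For all calls $a,b$ to the same loss, including $a=b$, consider
$$
\begin{aligned}
&\text{(C0)}&&\langle d_a^0,y_b^0\rangle\le Q_a^0+P_b^0,\\
&\text{(C1)}&&\langle d_a^0,y_b\rangle\le Q_a^0+P_b,\qquad\langle d_a,y_b^0\rangle\le Q_a+P_b^0,\\
&\text{(C2)}&&S_{ab}\le Q_a+P_b,\\
&\text{(C3)}&&\langle d_a,y_b\rangle\le Q_a+P_b,\\
&\text{(C4)}&&x=x^0.
\end{aligned}
$$
Constraint (C2) compares a random rollout with itself, and (C3) compares it with an independent copy. Our criterion is
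$$\text{in every dimension, (C0)–(C4) imply }A(X^0)\le B(X).\tag{SDP}$$
All these conditions are linear in $v^0$, $v$, the Gram matrix of $[Z^0,Z]$, and the matrix $\Sigma-Z^\top Z\succeq0$. Testing (SDP) is therefore a semidefinite program with blocks of sizes $2N$ and $N$.

Constraint (C3) is not convex in $X$, but one gradient call turns a violation into a linear cut. Query $f_{k(a)}$ at $\phi=y_b+d_a/(L-\mu)$, compute $(d,y)$ from (7), and put
$$H(X')=\langle d,y_b'\rangle+\langle d_a',y\rangle-\langle d,y\rangle-Q_a'-P_b'.\tag{8}$$
LFOM combines such cuts into a certificate. After rescaling, it works in the convex set
$$\mathcal X=\{(Z,\Sigma,v):\ \Sigma\succeq Z^\top Z,\ \operatorname{tr}\Sigma\le1,\ \|v\|\le1\}.$$

> **Algorithm 1 (LFOM).**
> **Input:** a rollout $X^0\in\mathcal X$, accuracy $\epsilon'$, threshold $\eta$, step size $\gamma$, number of rounds $I$.
>
> Set $X:=X^0$, $\lambda:=0$, $\bar e:=0$. In each of $I$ rounds, choose an affine function $H$ by the first applicable rule, then set $X:=\Pi_{\mathcal X}(X-\gamma\nabla H)$.
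>
> 1. If $\|x-x^0\|\ge\eta$, let $e=(x-x^0)/\|x-x^0\|$ and $H(X')=\langle e,x'-x^0\rangle$. Add $e$ to $\bar e$.
> 2. If an inequality in (C1) or (C2) fails by at least $\eta$, let $H$ be its left side minus its right side.
> 3. If an inequality in (C3) fails by at least $\eta$, use (8).
> 4. Otherwise, let $H(X')=B(X')-A(X^0)+\epsilon'$. Add $1$ to $\lambda$.
>
> **Return** $G=-\bar e/\lambda$.

LFOM stores $O(N)$ vectors and $O(N^2)$ scalars. Each round uses at most one gradient call and one projection, which is a semidefinite program.

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1 (well-posed scheme).** There is a constant $c_0$ with the following property. For all admissible losses, inputs $x$ and offsets $e=(e_a)$, the equations $g_a=\nabla f_{k(a)}(Zc_a)+e_a$ have a unique solution, and $Z$ is $c_0$-Lipschitz in $(x,e)$.

This holds whenever each call uses only earlier gradients. It also allows proximal calls $\phi=z-\alpha\nabla f_k(\phi)$, where $z$ is already known, $\alpha>0$ and $1+\alpha\mu_k>0$.

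**Assumption 2 (problem of size $\Lambda\ge1$).** We have $\|\partial V/\partial\theta\|_{\rm op}\le1$, and $\|\nabla R(\theta)\|\le\Lambda$ for $\|\theta\|\le\Lambda$. At $\theta=0$, every task has $\|Z\|\le\Lambda$ and $\|v\|\le\Lambda^2$.

Constants and degrees of polynomials below may depend on the scheme, $A$ and $B$. They never depend on $p$, $s$ or the number of tasks.

### 4.2 Optimality of LFOM

A *local query* to $R$ returns its germ at a chosen point, including all derivatives that exist.

**Theorem 1 (Dichotomy).** *Under Assumption 1, (SDP) holds if and only if*
$$A\Big(f,\frac1J\sum_{j=1}^Jx_j\Big)\le\frac1J\sum_{j=1}^JB(f,x_j)\tag{9}$$
*for all admissible losses and all finite lists of inputs. Moreover:*

1) *If (SDP) holds, outer SGD with LFOM achieves (4) in expectation on every problem of size $\Lambda$, for every $\epsilon\in(0,1]$. It uses $\operatorname{poly}(\Lambda/\epsilon)$ rollouts, gradient calls and projections.*

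2) *If (SDP) fails, there are $\epsilon,c>0$ and one fixed tuple of losses with Lipschitz Hessians such that, for problems whose tasks all use these losses:*

   *(a) achieving (4) is NP-hard;*

   *(b) along a sequence $\Lambda\to\infty$, every randomized algorithm that knows the tasks and makes at most $\exp(c\Lambda^2)$ local queries to $R$ succeeds with probability $o(1)$ on some problem of size $\Lambda$, with $O(\Lambda^2)$ variables and tasks.*

In the hard problems, $R$ is a multiple of the squared distance to a convex set. In (a), this set is given as a rational linear image of a product of simplices. The regularizer vanishes at the planted solution. For $B=\rho A$, the lower bounds therefore also apply to the usual goal $\mathcal M(\hat\theta)\le\rho\min\mathcal M+\epsilon$.

### 4.3 The Power of One Pass

A *one-pass heuristic* is any estimator that is a function of the rollout $(Z^0,v^0)$. It is *linear* if $G=Z^0W$ for a fixed $W\in\mathbb R^{N\times\ell}$. A linear heuristic adds only $\ell$ accumulators to the forward pass. FOM is an example.

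**Theorem 2 (One-pass heuristics).** *Under Assumption 1, the following are equivalent:*

*(i) some one-pass heuristic certifies $B$;*

*(ii) (SDP) remains true when (C3) is deleted;*

*(iii) some linear heuristic certifies $B$.*

*Suppose also that $\ell=1$, that $\mu_k\le0<L_k$ for all $k$, that each $\phi_a-x$ is a combination of gradients, and that $B$ involves only values and gradients. Then (i)–(iii) are equivalent to (SDP).*

The last statement covers learning an initialization for smooth convex tasks with any fixed-step solver. There, a backward pass never makes an additional guarantee of this form tractable.

### 4.4 Optimality of FOM and the Cost of Debiasing

Consider GD (1) with a possibly nonconvex $f\in\mathcal F_{-L,L}$. Let the outer loss be $1$-strongly convex and $\kappa$-smooth, with minimum value $0$. No relation between the two losses is assumed.

Center the coordinates of each task at the minimizer of its outer loss. The setting is then a scheme. For $\kappa=1$ we have $A=\frac12\|\phi_r\|^2$. For $\kappa>1$ we have $A=f_2(\phi_r)-f_2(0)-\langle\nabla f_2(0),\phi_r\rangle$ with $f_2\in\mathcal F_{1,\kappa}$.

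Let $h=\alpha L\in(0,1)$ and define
$$\beta=\arcsin h,\qquad r_0=\min\Big\{r,\Big\lfloor\frac\pi{4\beta}+\frac12\Big\rfloor\Big\},\qquad T=\tan(r_0\beta)\Big(\frac{1+h}{1-h}\Big)^{r-r_0}.$$
Interpret $\sec^2\psi$ as $\infty$ for $\psi\ge\pi/2$.

**Theorem 3 (Sharp ratios).**

1) *The benchmark $B=\rho A$ satisfies (SDP) exactly when*
$$\rho\ge1+\kappa T^2.$$
*Thus LFOM attains this ratio, and every smaller ratio is NP-hard.*

2) *Let $\kappa=1$. If $r\beta<\pi/2$, then FOM, multiplied by $\cos^r\beta/\cos(r\beta)$, certifies the ratio $\sec^2(r\beta)$. For every $r$, no one-pass heuristic certifies a smaller ratio, and FOM can be stuck at a point with exactly this ratio. FOM's ratio equals the optimal one if and only if $(2r-1)\beta\le\pi/2$.*

3) *Let $\kappa=1$ and $R=0$, with twice continuously differentiable inner losses. If $2r\beta<\pi/2$, every stationary point satisfies $\mathcal M(\theta)\le\sec^2(2r\beta)\inf\mathcal M$. For every $r$ and every $\rho<\sec^2(2r\beta)$, some one-task problem has a strict local minimum with $\mathcal M(\theta)>\rho\inf\mathcal M$.*

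When $R=0$, the multiplier in part 2 is absorbed into the outer step size. Part 3 gives the exact worth of the stationarity that UFOM provides.

**Corollary 1 (Exact BLO).** *Let the inner solver return $\arg\min_\phi\{f(\phi)-\langle x,\phi\rangle\}$, where $f\in\mathcal F_{\mu,L}$ and $\mu>0$. With outer losses as above, the optimal ratio is $1+\kappa(L-\mu)^2/(4\mu L)$.*

*Proof.* The solution map is $\nabla f^*$, and $f^*$ ranges over $\mathcal F_{1/L,1/\mu}$. Up to a fixed positive factor, these maps are exactly the single GD steps with $h=(L-\mu)/(L+\mu)$. The factor does not affect (9). Apply Theorem 3 with $r=1$, where $T^2=h^2/(1-h^2)$. $\square$

## 5 Illustration

The table evaluates Theorem 3 for $\kappa=1$ and $\alpha L=0.1$.

| Inner steps $r$ | 1 | 4 | 7 | 8 | 12 | 16 |
|---|---|---|---|---|---|---|
| Stationary points (exact gradient, UFOM) | 1.04 | 2.07 | 35.6 | ∞ | ∞ | ∞ |
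| FOM | **1.01** | **1.18** | **1.71** | **2.07** | 7.70 | ∞ |
| Optimal (LFOM) | **1.01** | **1.18** | **1.71** | **2.07** | **6.31** | **27.4** |

As $\alpha\to0$ with $t=r\alpha L$ fixed, the first two rows tend to $\sec^2(2t)$ and $\sec^2t$. The optimal ratio tends to $\sec^2t$ for $t\le\pi/4$, and to $1+e^{4t-\pi}$ afterwards. At $t=\pi/4$, FOM is an optimal $2$-approximation, while local minima can be arbitrarily bad.

## 6 Conclusion

One semidefinite program separates tractable from NP-hard guarantees for the problems studied here. It also shows when the forward pass carries enough information. For short inner loops and a squared-distance outer loss, FOM is optimal, and removing its bias weakens its guarantee.

These are worst-case results. They do not cover nonlinear input maps or multiplicative hyperparameters such as data weights. We have not optimized the polynomial in Theorem 1, and we make no claim about the practical speed of LFOM.

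## References

- Arora, Lund, Motwani, Sudan, Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- Bochnak, Coste, Roy. *Real Algebraic Geometry*. Springer, 1998.
- Bolte, Le, Pauwels, Vaiter. Geometric and computational hardness of bilevel programming. arXiv, 2024.
- Brieden, Gritzmann, Kannan, Klee, Lovász, Simonovits. Approximation of diameters: randomization doesn't help. *FOCS*, 1998.
- Denevi, Ciliberto, Grazzi, Pontil. Learning-to-learn stochastic gradient descent with biased regularization. *ICML*, 2019.
- Drori, Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.
- Fallah, Mokhtari, Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. *AISTATS*, 2020.
- Finn, Abbeel, Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.
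- Finn, Rajeswaran, Kakade, Levine. Online meta-learning. *ICML*, 2019.
- Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal.*, 1988.
- Frei, Gu. Proxy convexity: a unified framework for the analysis of neural networks trained by gradient descent. *NeurIPS*, 2021.
- Gu, Askari, El Ghaoui. Fenchel lifted networks. *AISTATS*, 2020.
- Ji, Liang. Lower bounds and accelerated algorithms for bilevel optimization. arXiv:2102.03926, 2021.
- Likhosherstov, Song, Choromanski, Davis, Weller. Debiasing a first-order heuristic for approximate bi-level optimization. *ICML*, 2021.
- Mishchenko, Hanzely, Richtárik. Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806, 2023.
- Molybog, Lavaei. When does MAML objective have benign landscape? arXiv:2006.00453, 2020.
- Pan, Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.
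- Pedramfar, Aggarwal. From linear to linearizable optimization. *NeurIPS*, 2024.
- Pedramfar, Khanna, Quinn, Aggarwal. Tilted convexity and an exact offline-online separation. arXiv:2611.03472, 2026.
- Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
- Raghunathan, Steinhardt, Liang. Semidefinite relaxations for certifying robustness to adversarial examples. *NeurIPS*, 2018.
- Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- Ryu, Hannah, Yin. Scaled relative graphs. *Math. Program.*, 2022.
- Taylor, Hendrickx, Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.
- Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.
- Wang, Cai, Yang, Wang. On the global optimality of model-agnostic meta-learning. *ICML*, 2020.
- Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

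# Supplementary Materials

## A Related work

**Theory of meta-learning and BLO.** Fallah et al. (2020) and Likhosherstov et al. (2021) study FOM's failure to reach stationarity. Finn et al. (2019) give conditions that make the one-step objective convex, and Ji and Liang (2021) prove lower bounds for convex outer objectives. Molybog and Lavaei (2020) and Wang et al. (2020) study when stationary points are nearly global minima.

The closest positive results use Moreau envelopes. Denevi et al. (2019) extract approximate subgradients of such a surrogate from the inner run. Mishchenko et al. (2023) analyze FOM as an inexact method for it. Bolte et al. (2024) show that general BLO is very hard. To our knowledge, no earlier work gives a criterion like Theorem 1 or the ratios of Theorem 3.

**Certificates and relaxations.** Inequality (5) is a form of proxy convexity (Frei and Gu, 2021), or linearizability (Pedramfar and Aggarwal, 2024). Pedramfar et al. (2026) find the exact online approximation coefficient for one nonconvex class.

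Encoding a rollout by its Gram matrix is the performance-estimation method of Drori and Teboulle (2014) and Taylor et al. (2017). It computes the worst case of a given algorithm, whereas (SDP) describes the best possible outer algorithm. Related liftings appear in Raghunathan et al. (2018) and Gu et al. (2020). The cut (8) is the classical proof that the Fitzpatrick (1988) function dominates the inner product. The disc geometry in Theorem 3 is that of scaled relative graphs (Ryu et al., 2022).

**Hardness from gaps.** The idea of converting every gap of a relaxation into hardness follows Raghavendra (2008) and Vondrák (2013). A ball with a hidden spike is a standard hard convex body (see Brieden et al., 1998).

## B Proofs

### B.1 Theorem 1

We need four lemmas. The first is the interpolation theorem of Taylor et al. (2017). We include its proof because we use negative $\mu$ and infinite families.

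**Lemma 1.** *A nonempty family of triples has the form $(\phi,\nabla f(\phi),f(\phi))$ for some $f\in\mathcal F_{\mu,L}$ if and only if $\langle d_a,y_b\rangle\le Q_a+P_b$ for all pairs.*

*Proof.* A function $f$ is in $\mathcal F_{\mu,L}$ exactly when
$$f(\phi)-\tfrac\mu2\|\phi\|^2=\min_y\big\{\hat f(y)+\tfrac{L-\mu}2\|y-\phi\|^2\big\}$$
for a proper closed convex $\hat f$. By the optimality condition, a triple belongs to $f$ exactly when $d\in\partial\hat f(y)$ and $P=\hat f(y)$. Necessity is now the subgradient inequality. For sufficiency, take $\hat f=\sup_a(\langle d_a,\cdot\rangle-Q_a)$. $\square$

**Lemma 2.** *For each score $F$ there is a constant $c$ such that, if $Z$ is the rollout matrix at $x$, then*
$$|F(f,x')-F(f,x)|\le c\big(\|Z\|\,\|x'-x\|+\|x'-x\|^2\big).$$

*Proof.* Assumption 1 gives $\|Z'-Z\|\le c_0\|x'-x\|$, which bounds the change in the Gram matrix. For the values, use
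$$|v_a'-v_a|\le\|g_a\|\,\|\phi_a'-\phi_a\|+\tfrac12\max(|\mu|,|L|)\|\phi_a'-\phi_a\|^2.\qquad\square$$

**Lemma 3.** *(SDP) is equivalent to (9).*

*Proof.* Assume (SDP). Let $X^0$ be the rollout at the mean input, and let $X$ be the average of the rollouts at $x_1,\dots,x_J$. Then $X$ is a lifted point and (C4) holds. Lemma 1 gives (C0). Averaging it over $j$ gives (C1) and (C2), and averaging over all $J^2$ pairs of rollouts gives (C3). Hence (9) holds.

Conversely, assume (9), and let $(X^0,X)$ satisfy (C0)–(C4). Write $\Sigma-Z^\top Z=Y^\top Y$ with $Y\in\mathbb R^{N\times N}$. In $\mathbb R^p\oplus(\mathbb R^N)^J$, let $Z^j$ consist of $Z$ in the first summand, $Y$ in the $j$th copy of $\mathbb R^N$, and zeros elsewhere. Pad $Z^0$ with zeros. For distinct $i,j\ge1$,
$$(Z^j)^\top Z^j=\Sigma,\qquad(Z^i)^\top Z^j=Z^\top Z,\qquad(Z^0)^\top Z^j=(Z^0)^\top Z.$$
Thus (C0)–(C3) are precisely the conditions of Lemma 1 for the triples in $(Z^0,v^0),(Z^1,v),\dots,(Z^J,v)$. These are therefore rollouts of common losses.

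The last $J$ rollouts all have benchmark value $B(X)$. By (C4), their mean input is within $\|Y\|/\sqrt J$ of $x^0$. Inequality (9) and Lemma 2 give $A(X^0)\le B(X)+O(J^{-1/2})$. Let $J\to\infty$. $\square$

**Lemma 4.** *Assume (SDP), and let $\epsilon'\in(0,1]$. For suitable $\eta$, $\gamma$ and $I=\operatorname{poly}(1/\epsilon')$, Algorithm 1 returns $G$ with $\|G\|\le\operatorname{poly}(1/\epsilon')$, and (5) holds for every $x$ whose rollout lies in $\mathcal X$.*

*Proof. Step 1: a robust form of (SDP).* For $X^0,X\in\mathcal X$ with $X^0$ exact, let $E$ be the maximum of $\|x-x^0\|$ and all violations of (C0)–(C3). Both $E$ and $(A(X^0)-B(X))_+$ are continuous semialgebraic functions of $\Sigma$, $v^0$, $v$ and the Gram matrix of $[Z^0,Z]$. Over all dimensions, these variables range over one compact semialgebraic set. By (SDP), the second function vanishes wherever the first does.

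For any such pair of functions, the Łojasiewicz inequality (Bochnak et al., 1998, Cor. 2.6.7) supplies $c_1>0$ and an integer $\nu\ge1$ with
$$(A(X^0)-B(X))_+^\nu\le c_1E.$$
Put $\eta=\min\{\epsilon'/2,(\epsilon'/2)^\nu/c_1\}$. Then $E<\eta$ implies $B(X)-A(X^0)+\epsilon'\ge\eta$.

*Step 2: the cuts.* In every round, $H(X)\ge\eta$ at the current point. This is immediate for rules 1 and 2. For rule 4 it follows from Step 1, since the rollout $X^0$ satisfies (C0). In rule 3, the choice of query gives $d_a-d=-(L-\mu)(y_b-y)$. Therefore
$$H(X)-\big(\langle d_a,y_b\rangle-Q_a-P_b\big)=-\langle d_a-d,y_b-y\rangle\ge0.$$

In rules 2 and 3, $H\le0$ at every rollout $X'$ of $f$. For rule 2 this is Lemma 1. For rule 3, add the inequalities $\langle d,y_b'\rangle\le Q+P_b'$ and $\langle d_a',y\rangle\le Q_a'+P$, and use $P+Q=\langle d,y\rangle$.

All the functions $H$ have a common Lipschitz constant $c_2$. Indeed, the query point in rule 3 is bounded, and its gradient has norm at most $\|g_a^0\|+\max(|\mu|,|L|)\|\phi-\phi_a^0\|$.

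*Step 3: summing the cuts.* The squared diameter of $\mathcal X$ is at most $12$. Take $\gamma=\eta/(2c_2^2)$ and $I=\lceil48c_2^2/\eta^2\rceil$. By (6), every $X'\in\mathcal X$ satisfies
$$\sum_{i=1}^IH_i(X')\ge I\eta-\frac{12c_2^2}\eta-\frac{I\eta}4\ge\frac{I\eta}2.$$
Let $X'$ be the rollout at $x$, and drop the nonpositive terms from rules 2 and 3. This gives
$$\lambda\big(B(f,x)-A(f,x^0)+\epsilon'\big)+\langle\bar e,x-x^0\rangle\ge I\eta/2.$$
Scores are bounded on $\mathcal X$, so setting $x=x^0$ shows that $\lambda=\Omega(I\eta)$. Dividing by $\lambda$ gives (5). Since $\|\bar e\|\le I$, we have $\|G\|=O(1/\eta)$. $\square$

**Proof of part 1.** By Assumptions 1 and 2 and Lemma 2, there is $\bar\Lambda=O(\Lambda)$, with $\bar\Lambda\ge1$, such that $\|Z\|\le\bar\Lambda$ and $\|v\|\le\bar\Lambda^2$ whenever $\|\theta\|\le\Lambda$.

Replace $f$ by $\bar\Lambda^{-2}f(\bar\Lambda\,\cdot)$ and $x$ by $x/\bar\Lambda$. This preserves the loss classes, puts these rollouts in $\mathcal X$, and divides scores by $\bar\Lambda^2$. Run LFOM with accuracy $\epsilon/(2\bar\Lambda^2)$ and multiply its output by $\bar\Lambda$. The result satisfies (5) with error $\epsilon/2$ and has polynomially bounded norm. Apply Proposition 1.

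**Proof of part 2.** By Lemma 3, there are losses $f$, an input $x^0$, and $u_1,\dots,u_J$ with sum zero such that
$$\bar B=\frac1J\sum_jB(f,x^0+u_j),\qquad D=A(f,x^0)-\bar B>0.$$
By continuity, we may take $x^0$ and the $u_j$ rational.

We may also convolve the losses with a narrow smooth mollifier. This preserves their classes and makes their Hessians Lipschitz. Gradients change uniformly little, and values change little on bounded sets. By Assumption 1, $D$ stays positive.

Choose an integer $U\ge\max(1,\|u_1\|,\dots,\|u_J\|)$. By Lemma 2, there is an integer $c_3\ge1$ with
$$A(f,x^0+u)\ge\bar B+\tfrac78D-c_3\|u\|^2\quad\text{for all }u.$$
Fix a rational $\delta>0$ with $2c_3\delta^2\le D/8$, and let $\epsilon=D/4$.

*The problems.* Let $\theta=(\theta_1,\dots,\theta_K)$ have $K$ blocks, and put $\Lambda=U\sqrt K$. There are $K$ equally likely tasks. Task $i$ has losses $f$ and input $x^0+\theta_i$. For a closed convex subset $\mathcal C$ of the ball of radius $\Lambda$, set
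$$R(\theta)=\frac{2c_3}K\operatorname{dist}(\theta,\mathcal C)^2.$$
For large $K$, this problem has size $\Lambda$.

Call $\theta$ *poor* if $\|\theta\|\le\operatorname{dist}(\theta,\mathcal C)+\delta\sqrt K$. A poor point satisfies $c_3\|\theta\|^2/K\le R(\theta)+D/8$, and hence
$$\mathcal M(\theta)\ge\bar B+\tfrac34D.\tag{10}$$
So if some $\theta^*\in\mathcal C$ has $\mathcal B(\theta^*)\le\bar B+D/4$, no poor point satisfies (4).

*Query lower bound.* We may assume $\delta\le U$. Draw the blocks of $\theta^*$ independently and uniformly from $u_1,\dots,u_J$. Let $\mathcal C_0$ be the ball of radius $\delta\sqrt K$, and let $\mathcal C=\operatorname{conv}(\mathcal C_0\cup\{\theta^*\})$. By the law of large numbers, $\mathcal B(\theta^*)\le\bar B+D/4$ with probability $1-o(1)$.

Call $\theta$ *blind* if $\theta=0$ or $\langle\theta,\theta^*\rangle<\delta\sqrt K\|\theta\|$. For a nonzero blind $\theta$, the set $\mathcal C$ lies in the halfspace $\{z:\langle\theta/\|\theta\|,z\rangle\le\delta\sqrt K\}$. Consequently $\operatorname{dist}(\theta,\mathcal C)=\operatorname{dist}(\theta,\mathcal C_0)$. The defining inequality is strict, and $0$ is interior to $\mathcal C_0$. The two distance functions therefore agree near every blind point. In particular, blind points are poor.

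By Hoeffding's inequality, a fixed point fails to be blind with probability at most $\exp(-\delta^2K/(2U^2))$. Fix the algorithm's coins and run it with $\mathcal C_0$ in place of $\mathcal C$. If it makes at most $\exp(\delta^2K/(4U^2))$ queries, then with probability $1-o(1)$ all its queries and its output are blind. In that event, the run with $\mathcal C$ is identical and returns a poor point. Averaging over the coins and $\theta^*$ proves (b).

*NP-hardness.* We use Label Cover (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph whose right vertices have equal degree, with a map $\pi_{ij}:\Omega_1\to\Omega_2$ on each edge. A labeling satisfies an edge if $\pi_{ij}$ sends the left label to the right label. For every $\zeta>0$ there are finite alphabets for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most a $\zeta$ fraction of the edges.

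Take $\zeta=\delta^2/U^2$. Index the blocks by pairs $(j,\chi)$, where $j$ is a right vertex and $\chi:\Omega_2\to\{1,\dots,J\}$. The number $K$ of blocks is linear in the number of right vertices. Taking disjoint copies makes it as large as required above.

Given a labeling of the left vertices, let $q_j$ be the distribution of the projected label of a uniformly random neighbor of $j$. Associate with the labeling the point whose $(j,\chi)$ block is
$$\sum_{\omega\in\Omega_2}q_j(\omega)\,u_{\chi(\omega)}.$$
Let $\mathcal C$ be the convex hull of these points. The formula is linear in the indicator vectors of the labels, so $\mathcal C$ is an explicit linear image of a product of simplices. All blocks have norm at most $U$.

For a satisfying labeling, each $q_j$ is a point mass. Its blocks are equidistributed over $u_1,\dots,u_J$, so its point has $\mathcal B=\bar B$.

In the other case, note that for uniform $\chi$ the vectors $u_{\chi(\omega)}$ are independent with mean zero. The point $\theta$ of any labeling therefore satisfies
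$$\frac{\|\theta\|^2}K\le U^2\,\mathbb E_j\sum_\omega q_j(\omega)^2\le U^2\,\mathbb E_j\max_\omega q_j(\omega)\le U^2\zeta=\delta^2.$$
The last inequality follows by giving each right vertex its most frequent projected label. Thus $\mathcal C\subseteq\mathcal C_0$, and every point is poor.

An output satisfying (4) is therefore poor exactly in the second case. Convex quadratic programming tests this in polynomial time, which proves (a). $\square$

### B.2 Theorem 2

The implication (iii)⇒(i) is immediate.

**(i)⇒(ii).** Let $(X^0,X)$ satisfy all constraints except possibly (C3), and write $\Sigma-Z^\top Z=Y^\top Y$. Form $Z^\pm$ by stacking $Z$ above $\pm Y$, and pad $Z^0$ with zeros. For each sign separately, Lemma 1 gives losses $f^\pm$ that have both $(Z^0,v^0)$ and $(Z^\pm,v)$ as rollouts.

The heuristic returns the same $G$ at $x^0$ for both signs. The two inputs $x^\pm$ average to $x^0$. Averaging the two instances of (5) gives $A(X^0)\le B(X)$.

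**(ii)⇒(iii).** Let $\mathcal K\subseteq\mathbb R^{N\times\ell}\times\mathbb R$ be the set of all pairs
$$\big((Z^0)^\top(x-x^0),\ B(f,x)-A(f,x^0)\big),$$
where $Z^0$ is the rollout matrix of $f$ at $x^0$. Direct sums and rescalings of losses show that $\mathcal K$ is a convex cone. Replacing $x$ by $2x^0-x$ shows that its projection onto the first component is symmetric, and hence a subspace.

Suppose that the first component is zero. Let $(Z,v)$ be the rollout at $x$, and let $\Pi$ be the orthogonal projection onto the column span of $Z^0$. Then $\Pi x=x^0$. The vectors $d_a^0,y_a^0$ lie in this span, so the lifted point $(\Pi Z,Z^\top Z,v)$ satisfies (C1), (C2) and (C4). By (ii), the second component is nonnegative.

It follows that $\varphi(M)=\inf\{b:(M,b)\in\mathcal K\}$ is finite and sublinear on the subspace. By Hahn–Banach, it has a linear minorant $\langle W,\cdot\rangle$. This says that $G=Z^0W$ certifies $B$.

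**The last statement.** Clearly (ii) implies (SDP). Assume (SDP), and let $(X^0,X)$ satisfy all constraints except possibly (C3). Fix $c>0$ larger than every violation of (C3).

For large $S$, let $(z,v')$ be the one-dimensional rollout from input $S$ when every loss is $t\mapsto(c(t-S)+1)/S$. Its triples satisfy
$$g_a=c/S,\qquad\phi_a=S+O(1/S),\qquad v_a'=1/S+O(S^{-2}).$$
If $\mu_{k(a)}=0$, then (7) gives $P_a=1/S+O(S^{-2})>0$ and $Q_a=c+o(1)$. If $\mu=\mu_{k(a)}<0$, both equal $\frac{|\mu|L}{2(L-\mu)}S^2+O(1)$.

Put $X'=(Z,\Sigma+z^\top z,v+v')$. Constraint (C2) is linear in $(\Sigma,v)$ and holds for both summands. The left sides of (C1) and (C3) are unchanged. Their right sides increase, by at least $c-o(1)$ in (C3). Thus $(X^0,X')$ satisfies all constraints for large $S$, and $A(X^0)\le B(X')$. Since $B$ involves only values and gradients, $B(X')\to B(X)$. This proves (ii). $\square$

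### B.3 Theorem 3

For $\mathcal F_{-L,L}$, expanding (7) turns the condition of Lemma 1 into
$$v_b-v_a-\tfrac12\langle g_a+g_b,\phi_b-\phi_a\rangle+\tfrac L4\|\phi_b-\phi_a\|^2-\tfrac1{4L}\|g_b-g_a\|^2\ge0.\tag{11}$$
The next lemma lets a single loss behave differently at each step.

**Lemma 5.** *Let $\mathcal D_1,\dots,\mathcal D_r$ be bounded families of planar triples, each satisfying (11). For all large $S$, some $f\in\mathcal F_{-L,L}$ on $\mathbb R^3$ satisfies*
$$\nabla f(\phi,z)=(g,-S/\alpha),\qquad f(\phi,z)=v-Sz/\alpha$$
*whenever $(\phi,g,v)\in\mathcal D_j$ and $|z+(r-j+1)S|\le1$.*

*Proof.* Consider the triples $((\phi,z),(g,0),v)$. The third coordinate adds $\frac L4(z_a-z_b)^2$ to (11). Between different families, this is at least $\frac L4(S-2)^2$, while the other terms are bounded. Apply Lemma 1 and subtract $Sz/\alpha$. $\square$

Started at height $-rS$, GD along these data uses $\mathcal D_j$ at step $j$ and ends at height $0$. We suppress the third coordinate below. We may also place the outer minimizer anywhere in the plane, since a translation returns it to the origin.

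The $j$th triple of a planar path $\xi_0,\dots,\xi_r$ is defined as
$$\big(\xi_{j-1},\ g,\ \tfrac12\langle g,\xi_{j-1}\rangle\big),\qquad g=(\xi_{j-1}-\xi_j)/\alpha.$$
It satisfies (11) with the zero triple, in both orders, exactly when $\|\xi_j-\xi_{j-1}\|\le h\|\xi_{j-1}\|$. Strict inequality here makes (11) strict.

Write $a\sim_\psi b$ if $2\langle a,b\rangle\ge\cos\psi\,(\|a\|^2+\|b\|^2)$.

**Lemma 6.** *Let $\psi,\psi'\in(0,\pi/2)$.*

*(i) If $a\sim_\psi b$ and $b\sim_{\psi'}c$, then $a\sim_{\psi+\psi'}c$.*

*(ii) If $a\sim_\psi b$, then $\|e\|^2+2\sec\psi\,\langle e,a\rangle\le\sec^2\psi\,\|e+b\|^2$ for every $e$.*

*Proof.* Put $K_\psi(a,b)=[2\langle a,b\rangle-\cos\psi(\|a\|^2+\|b\|^2)]/\sin\psi$. Completing the square in $b$ gives
$$\max_b\{K_\psi(a,b)+K_{\psi'}(b,c)\}=K_{\psi+\psi'}(a,c),$$
which proves (i).

For (ii), the hypothesis gives $\|b-a\cos\psi\|\le\|b\|\sin\psi$. Multiplied by $\cos^2\psi$, the claim reads
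$$\sin^2\psi\,\|e\|^2+2\langle e,b-a\cos\psi\rangle+\|b\|^2\ge0.$$
This follows from Cauchy–Schwarz. $\square$

**Part 1, upper bound.** We verify (9). Let $u$ be uniform on a finite list with mean $x$. We may assume that $u$ is not constant. Put
$$\Delta_j=\phi_j(u)-\phi_j(x),\qquad m_j=\|\mathbb E\Delta_j\|,\qquad\sigma_j^2=\mathbb E\|\Delta_j-\mathbb E\Delta_j\|^2.$$
Since $\alpha\nabla f$ is $h$-Lipschitz,
$$\|\Delta_j-\Delta_{j-1}\|\le h\|\Delta_{j-1}\|.\tag{12}$$
The same Lipschitz bound, applied to two independent copies of $u$, shows that $\Delta_j-\Delta_{j-1}$ has variance at most $h^2\sigma_{j-1}^2$. Splitting into mean and fluctuation, the triangle inequality gives
$$(m_j-m_{j-1})^2+(\sigma_j-\sigma_{j-1})^2\le h^2(m_{j-1}^2+\sigma_{j-1}^2),\qquad|\sigma_j-\sigma_{j-1}|\le h\sigma_{j-1}.\tag{13}$$
In particular, all $\sigma_j$ are positive.

Let $t^\circ=\sqrt{(1-h)/(1+h)}=\tan(\pi/4-\beta/2)$, and define
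$$\Phi(t)=\begin{cases}\tan(\arctan t+\beta),&0\le t\le t^\circ,\\[2pt] t\,\frac{1+h}{1-h},&t\ge t^\circ.\end{cases}$$
Both formulas give $1/t^\circ$ at $t^\circ$, so $\Phi$ is increasing. We claim that $m_j/\sigma_j\le\Phi(t)$, where $t=m_{j-1}/\sigma_{j-1}$.

The disc in (13) subtends a half-angle $\beta$ at the origin, which proves the claim for $t\le t^\circ$. For $t>t^\circ$, scale so that $\sigma_{j-1}=1$, and write $(m_j,\sigma_j)=(t+a,1-b)$. Then $b\le h$, and Cauchy–Schwarz gives $ta+b\le h(t^2+1)$. Since $\Phi(t)\ge1/t$,
$$a+\Phi(t)b=(a+b/t)+(\Phi(t)-1/t)b\le ht+h\Phi(t)=\Phi(t)-t.$$
This is the claim. Starting from $m_0=0$, we obtain $m_r/\sigma_r\le\Phi^{\circ r}(0)=T$.

Let $F$ be the outer loss and $\bar\phi=\mathbb E\phi_r(u)$. Strong convexity gives $\mathbb EF(\phi_r(u))\ge F(\bar\phi)+\sigma_r^2/2$. Smoothness and $\|\nabla F\|^2\le2\kappa F$ give
$$F(\phi_r(x))\le\Big(\sqrt{F(\bar\phi)}+\sqrt{\kappa/2}\,m_r\Big)^2\le(1+\kappa T^2)\big(F(\bar\phi)+\sigma_r^2/2\big).$$
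Hence (9) holds for $\rho\ge1+\kappa T^2$.

**Part 1, lower bound.** Start from $(m_0,\sigma_0)=(0,1)$. While $t\le t^\circ$, move to the point of the disc in (13) that maximizes $m/\sigma$. At this tangent point,
$$\sigma_j/\sigma_{j-1}=1-h^2-th\sqrt{1-h^2}\in[1-h,1].\tag{14}$$
Afterwards, move to $((1+h)m_{j-1},(1-h)\sigma_{j-1})$. Every step satisfies (13), and $m_r/\sigma_r=T$.

Let $\mathcal D_j$ contain the zero triple and the $j$th triples of the two paths $(m_j,\pm\sigma_j)$. The first inequality in (13) gives (11) between either path and zero. Between the two paths, the values are equal and the inner product in (11) vanishes by symmetry. What remains is the second inequality in (13).

By Lemma 5, one loss realizes both paths and keeps the midpoint of their inputs at $0$. Take
$$F(\phi)=\tfrac\kappa2(\phi^{(1)}-c)^2+\tfrac12(\phi^{(2)})^2+\tfrac12(\phi^{(3)})^2,\qquad c=m_r+\frac{\sigma_r^2}{\kappa m_r}.$$
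Then $F(0)=(1+\kappa T^2)F(m_r,\pm\sigma_r)>0$. So (9) fails for every smaller $\rho$.

**Part 2.** For two inputs, let $\Delta_j=\phi_j(x)-\phi_j(x^0)$. Inequality (12) says exactly that $\Delta_{j-1}\cos\beta\sim_\beta\Delta_j$. If $r\beta<\pi/2$, Lemma 6(i) gives
$$\Delta_0\cos^r\beta\sim_{r\beta}\Delta_r.\tag{15}$$
Apply Lemma 6(ii) with $e=\phi_r(x^0)$ and divide by two. The result is (5) with $B=\sec^2(r\beta)A$ and $G=\phi_r(x^0)\cos^r\beta/\cos(r\beta)$. This is the stated multiple of FOM.

For the converse, let $\beta'=\min(\beta,\pi/(2r))$ and $\psi=r\beta'$. Consider the paths
$$\xi_j^\pm=\cos^j\beta'\,(\sin j\beta',\ \pm\cos j\beta').\tag{16}$$
They satisfy $\|\xi_j^\pm-\xi_{j-1}^\pm\|=\sin\beta'\,\|\xi_{j-1}^\pm\|$. For each sign separately, Lemma 5 realizes the path together with the zero path. With a common $S$, the two rollouts at $0$ are identical.

Put the outer minimizer at $(\|\xi_r^+\|/\sin\psi,0)$, so that $F(\xi_r^\pm)=\cos^2\psi\,F(0)$. Averaging (5) over the two signs gives $1\le\rho\cos^2\psi$ for every one-pass certificate.

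For a one-task problem, use the plus sign, $R=0$ and $V(\theta)=(0,\theta)$. The FOM direction vanishes at $\theta=0$, while $\mathcal M(1)=\cos^2\psi\,\mathcal M(0)$.

It remains to compare the ratios. If $(2r-1)\beta\le\pi/2$, then $r_0=r$ and $1+T^2=\sec^2(r\beta)$. Otherwise, at least one step has $t>t^\circ$. If $r\beta<\pi/2$, the unique tangent point at that step violates the range in (14), so $T<\tan(r\beta)$. If $r\beta\ge\pi/2$, FOM's ratio is infinite while $T$ is finite.

**Part 3.** Let $\theta$ be stationary and $u$ arbitrary. For a task, put $x^0=V(\theta,\mathcal T)$ and $x=V(u,\mathcal T)$. Let $J_j$ be the Jacobian of $\phi_j$ at $x^0$.

The vectors $J_j\Delta_0$ also obey (12), so (15) holds with $J_r\Delta_0$ in place of $\Delta_r$. Lemma 6(i) gives $J_r\Delta_0\sim_{2r\beta}\Delta_r$. Apply Lemma 6(ii) with $e=\phi_r(x^0)$ and average over tasks:
$$\mathcal M(\theta)+\sec(2r\beta)\langle\nabla\mathcal M(\theta),u-\theta\rangle\le\sec^2(2r\beta)\,\mathcal M(u).$$
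The middle term vanishes, which proves the upper bound.

For sharpness, choose $\beta'<\beta$ such that $\psi=r\beta'$ satisfies $0<2\psi<\pi/2$ and $\sec^2(2\psi)>\rho$. Let $\xi_j=\xi_j^+$ be as in (16), and let $\tilde\xi_j$ be obtained by negating its first coordinate. The two paths share their starting point, and their endpoints make an angle $2\psi$.

There is a symmetric matrix $H_j$ of operator norm $\sin\beta'/\alpha<L$ with $(I-\alpha H_j)\tilde\xi_{j-1}=\tilde\xi_j$: take a scaled reflection. Let $\mathcal D_j$ consist of the $j$th triple of $\xi$ and the triples of $\frac12\phi^\top H_j\phi$ on a small disc around $0$. Inequality (11) is strict between the former triple and the zero triple. It therefore holds throughout $\mathcal D_j$ if the disc is small enough.

Apply Lemma 5 and set $V(\theta)=\theta\xi_0$. Then $\phi_r=\theta\tilde\xi_r$ for small $\theta$, and $\phi_r=\xi_r$ at $\theta=1$. Choose the outer minimizer $y$ orthogonal to $\tilde\xi_r$, with $y-\xi_r$ orthogonal to $\xi_r$. We obtain
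$$\mathcal M(\theta)=\tfrac12\|y\|^2+\tfrac12\theta^2\|\tilde\xi_r\|^2\ \text{ near }0,\qquad\mathcal M(1)=\cos^2(2\psi)\,\mathcal M(0).$$

Finally, convolve the inner loss with a narrow even mollifier. The loss is quadratic near every point at which the zero path queries it, so its gradient there is unchanged. The value $\mathcal M(1)$ changes arbitrarily little. Thus $0$ is a strict local minimum of a smooth problem with $\mathcal M(0)>\rho\inf\mathcal M$. $\square$
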